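# FIFO Replay in $V$-Learning: Exponential Error Amplification and the Stable Eviction Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** $V$-learning regresses a state value on replayed transitions, so each update evaluates a mixture of past greedy policies. Kolomeytsev's policy-loss bound charges this mismatch to a replay residual, which it takes as an input. We determine how much loss the algorithm can generate through this term. The setting is tabular, with exact action scores and complete on-policy episodes from a fixed start law. For every discount $\gamma>1/2$ and every FIFO buffer holding at least three update blocks, the worst-case amplification of fitting error over horizon $H$ is $(2\gamma)^{H+o(H)}$. Every smaller exponential rate occurs with bounded width and a bounded coverage ratio. Without a clock, the same algorithm can cycle forever with no fitting error, and the threshold $1/2$ is sharp. We also classify the age-based eviction rules that converge in every finite model. They are exactly those whose eviction probability is constant after the first block and no larger in the first block. Random eviction is such a rule, and its error amplification is polynomial in $H$.

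## 1 Introduction

Kolomeytsev [1] bounds the policy loss of deep $V$-learning by a weighted sum of six residuals. Under polynomial coverage, the weights are polynomial in the horizon. One residual measures the difference between the action law in the replay buffer and the current behavior policy. It vanishes for fresh samples. For the FIFO algorithm, its decay is a hypothesis [1, §6.3].

The buffer is filled by the algorithm's own greedy policies. One might therefore hope to bound the replay residual by the other five, and obtain a polynomial guarantee in terms of fitting error alone. We show that this is impossible.

The cause is eviction. Suppose a state offers a free action and an action of cost $g$. A transient error $D$ at the free action's successor makes the costly action greedy for one block, provided $g<\gamma D$. The resulting records do no harm while an older and larger block outnumbers them. When that block is evicted, the regression target switches to the costly action. If that action's successor now carries error $D$, the new error is $g+\gamma D$, which is nearly $2\gamma D$. We show that this event can be repeated at almost every level, and that the greedy policies can produce the required visit counts themselves.

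### 1.1 Settings and results

The tag [H] marks a statement about finite-horizon models. The tag [S] marks one about stationary models, which need not have a clock.

**Main results.**

- **(C1)** *Exact exponential rate.* With FIFO replay of $B\ge3$ blocks and $\gamma>1/2$, the worst ratio of long-run policy loss to fitting error is $(2\gamma)^{H+o(H)}$ (Theorem 6.1 and Corollary 6.2).
- **(C2)** *Sharp convergence threshold.* Error-free tabular $V$-learning with FIFO replay converges in every finite model if and only if $B\le2$ or $\gamma\le1/2$ (Theorems 3.2 and 5.3). The counterexamples start from zero values and an empty buffer. Under sampling and light exploration, they persist for a time exponential in the block size (Corollary 5.4).
- **(C3)** *Classification of eviction rules.* A retention profile gives convergence for all models and discounts if and only if it is geometric in the sense of Definition 2.1 (Theorems 3.2 and 5.3).

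Section 6.4 compares these results with earlier counterexamples.

## 2 Model and algorithm

A model has finitely many nonterminal states and actions, deterministic rewards $R$, a substochastic kernel $\mathcal P$, a discount $\gamma\in(0,1)$, and a start law $\nu$. Missing kernel mass means termination, and every policy terminates almost surely. Write $Q_V=R+\gamma\mathcal PV$, and let $\mathcal T$ and $\mathcal T^\pi$ be the optimality and policy operators.

The expected visit counts of a policy are $\mu^\pi=\sum_{n\ge0}\nu(\mathcal P^\pi)^n$. We assume they are all positive and define the *coverage ratio*
$$
\Gamma:=\max_{x,\pi,\pi'}\ \mu^\pi(x)/\mu^{\pi'}(x),
$$
where $\pi,\pi'$ range over deterministic policies.

A model has *horizon* $H$ if its states lie on levels $1,\dots,H$ and every transition terminates or descends one level. In the constructions, a state described with one action has two identical actions. Statements about strict greedy choices exclude such states.

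**Definition 2.1 (Retention profiles).** A *profile* is a sequence $1=w_0\ge w_1\ge\dots\ge0$ with $\|w\|:=\sum_jw_j<\infty$. Here $w_j$ is the fraction of a block's records still stored $j$ blocks later. The *length* of $w$ is its number of positive terms. The profile is *geometric* if, for some $r\in[0,w_1]$,
$$
w_{j+1}=rw_j\qquad\text{for all }j\ge1 .
$$

FIFO replay of $B$ blocks has $w_j=\mathbf 1\{j<B\}$, which is geometric exactly when $B\le2$. Uniformly random eviction has $w_j=r^j$.

**The recursion.** The buffer starts empty. Block $k$ collects episodes from $\nu$ with the policy $\pi_k$ that is greedy for $Q_{V_k}$. The learner then regresses the labels $R(x,a)+\gamma V_k(x')$ on $x$ over the buffer. With $\mu_k:=\mu^{\pi_k}$, the population update is
$$
V_{k+1}=\mathcal T^{\beta_k}V_k+e_k,\qquad
\beta_k=\sum_{j=0}^k\omega_{k,j}\,\pi_{k-j},\qquad
\omega_{k,j}(x)=\frac{w_j\mu_{k-j}(x)}{\sum_{i=0}^kw_i\mu_{k-i}(x)} ,
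\tag{1}
$$
where $e_k$ is the fitting error. For FIFO, this is the population form of [1, Algorithm 1] with exact scores, sample-time observed-successor labels, no exploration, and one collection round per target period.

In a horizon-$H$ model, $\mathcal L_K$ denotes the maximum of $V^\star-V^{\pi_K}$ over level $H$.

## 3 Upper bounds

Assume $\|e_k\|_\infty\le\varepsilon$ for all $k$. The iterates are then bounded. Let $u_h$, $v_h$ and $b_h$ be the upper limits, as $k\to\infty$, of the maxima over level $h$ of
$$
(V_k-V^\star)_+,\qquad (V^\star-V_k)_+,\qquad (V_k-V_{k+1})_+ ,
$$
respectively. Set $u_0=v_0=b_0=0$. In a stationary model, maximize over all states and drop the subscripts.

**Lemma 3.1 (One-level inequalities [S, H]).** For every profile,
$$
u_h\le\gamma u_{h-1}+\varepsilon,\qquad
v_h\le\gamma v_{h-1}+\Bigl(1-\frac1{\Gamma\|w\|}\Bigr)\gamma(u_{h-1}+v_{h-1})+\varepsilon .
\tag{2}
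$$
If $w$ is geometric and $A:=\Gamma\sum_jjw_j$, then also
$$
b_h\le\gamma b_{h-1}+2\varepsilon,\qquad
v_h\le\gamma v_{h-1}+\gamma Ab_{h-1}+\varepsilon .
\tag{3}
$$

*Proof.* We have $\omega_{k,0}\ge1/(\Gamma\|w\|)$ and $\omega_{k,j}\le\Gamma w_j$. The second bound is summable, so upper limits may be taken one age at a time.

The inequality for $u_h$ follows from $V_{k+1}\le\mathcal TV_k+\varepsilon$. For $v_h$, age zero contributes $V^\star-\mathcal TV_k$, whose upper limit is at most $\gamma v_{h-1}$. Age $j\ge1$ contributes
$$
(V^\star-\mathcal T^{\pi_{k-j}}V^\star)+\gamma\mathcal P^{\pi_{k-j}}(V^\star-V_k).
$$
Since $\pi_{k-j}$ is greedy for $V_{k-j}$, the first term has upper limit at most $\gamma(u_{h-1}+v_{h-1})$. This proves (2).

Now let $w$ be geometric, and let $\beta'$ be the action law of the records that survive into block $k+1$. If $w_1=0$, take $\beta'=\pi_k$. The identity $w_{j+1}=rw_j+(w_1-r)\mathbf 1\{j=0\}$ shows that $\beta'$ is a statewise mixture of $\beta_k$ and $\pi_k$. Likewise, $\beta_{k+1}$ is a statewise mixture of $\beta'$ and $\pi_{k+1}$. Hence
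$$
\mathcal T^{\beta_{k+1}}V_{k+1}-\mathcal T^{\beta_k}V_k
\ \ge\ \mathcal T^{\beta'}V_{k+1}-\mathcal T^{\beta'}V_k
=\gamma\mathcal P^{\beta'}(V_{k+1}-V_k),
\tag{4}
$$
which gives the inequality for $b_h$. Finally,
$$
\mathcal T^{\pi_{k-j}}V_k=\mathcal TV_{k-j}+\gamma\mathcal P^{\pi_{k-j}}(V_k-V_{k-j}).
$$
Thus age $j$ contributes at most $\gamma v_{h-1}+\gamma jb_{h-1}$ to $v_h$, and $\sum_jj\omega_{k,j}\le A$. ∎

**Theorem 3.2 (Convergence and amplification bounds [S, H]).**

(a) If $\varepsilon=0$, and either $\gamma\le1/2$ or $w$ is geometric, then $V_k\to V^\star$.

(b) For horizon $H$, any profile, and $\gamma>1/2$,
$$\limsup_K\mathcal L_K\le\frac{2(2\gamma)^H}{2\gamma-1}\,\varepsilon .$$

(c) For horizon $H$ and a geometric profile, $\limsup_K\mathcal L_K\le(1+A)H^3\varepsilon$.

*Proof.* (a) Inequality (2) gives $u=0$ and then $v\le(2-1/(\Gamma\|w\|))\gamma v$. This forces $v=0$ when $\gamma\le1/2$. For geometric $w$, (3) gives $b=0$ and then $v=0$.

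(b) On level $h$, the one-step loss $V^\star-\mathcal T^{\pi_K}V^\star$ has upper limit at most $\gamma(u_{h-1}+v_{h-1})$. Summing along an episode gives
$$
\limsup_K\mathcal L_K\le\sum_{h=0}^{H-1}\gamma^{H-h}(u_h+v_h).
$$
By (2), $u_h+v_h\le2\gamma(u_{h-1}+v_{h-1})+2\varepsilon$. Hence $u_h+v_h\le2\varepsilon(2\gamma)^h/(2\gamma-1)$, and substitution proves (b).

(c) Use the same sum with $u_h\le h\varepsilon$, $b_h\le2h\varepsilon$ and $v_h\le(h+Ah^2)\varepsilon$. ∎

**Remark 3.3 (Fixed state designs are stable).** Suppose replay is FIFO and $\mu_k$ does not depend on $k$. Once the buffer is full, $\beta_{k+1}-\beta_k=(\pi_{k+1}-\pi_{k+1-B})/B$. Then (4) holds with $\beta'=\beta_k$, and (3) follows. A FIFO counterexample must therefore use the feedback from policies to visit counts.

## 4 Error waves

From here on we use costs $-R$ and cost estimates $z=-V$, so greedy actions minimize. We first describe the intended errors as functions of an integer phase $\tau$. Section 5 turns them into runs of (1).

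### 4.1 Waves and admissibility

A *wave* has parameters $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and stages $i=1,\dots,L$. Stage $i$ has:

- a cost $g_i>0$ and an integer shift $d_i\ge0$;
- two inputs $i^0,i^1\in\{0,\dots,i-1\}\cup\{\dagger\}$;
- a nonzero, finitely supported function $\theta_i:\mathbb Z\to[0,1]$, the intended buffer share of action 1.

Its signals $f_i:\mathbb Z\to\mathbb R$ satisfy $f_\dagger=0$, $f_0=\alpha f_L$, and
$$
q_i^0(\tau)=\lambda f_{i^0}(\tau+d_i),\qquad
q_i^1(\tau)=g_i+\lambda f_{i^1}(\tau),\qquad
f_i=(1-\theta_i)q_i^0+\theta_iq_i^1 .
\tag{5}
$$

Substituting the stages in order makes $f_0$ the fixed point of an $\alpha$-contraction in supremum norm. So there is a unique bounded solution. Any bounded family that satisfies the equations up to error $\delta$ lies within $(L+1)\delta/(1-\alpha)$ of it.

Iterating this contraction from zero gives finitely supported functions. Their values are polynomials in $\lambda$ with nonnegative coefficients, and each coefficient is nondecreasing along the iteration. Therefore $f_i(\tau)\to0$ as $|\tau|\to\infty$. Moreover, each $f_i(\tau)$ is a power series in $\lambda$ with nonnegative coefficients that converges on $[0,1]$.

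Let $p_i(\tau):=\mathbf 1\{q_i^1(\tau)<q_i^0(\tau)\}$ be the greedy action.

**Definition 4.1 (Admissible wave).** A wave is *admissible for $w$* if there is a finite integer interval $J$ such that the following hold for every stage.

- **(W1)** $q_i^0(\tau)\ne q_i^1(\tau)$ for all $\tau$, and $p_i=\theta_i=0$ outside $J$.
- **(W2)** For each $\delta>0$, some $s_i:\mathbb Z\to[0,\infty)$ with support exactly $J$ satisfies
$$
\Bigl|\sum_{j\ge0}w_js_i(\tau-j)\bigl(p_i(\tau-j)-\theta_i(\tau)\bigr)\Bigr|\le\delta\sum_{j\ge0}w_js_i(\tau-j)\qquad(\tau\in\mathbb Z).
$$
- **(W3)** $\alpha\le\lambda^{|J|}$.

Condition (W2) says that suitable visit counts $s_i$ turn the greedy actions into the intended buffer shares. Condition (W3) leaves room for a delay of $|J|$ steps in the feedback from stage $L$.

### 4.2 Profiles of finite length

**Proposition 4.2 (Doubling wave).** If $w$ has finite length $B\ge3$, then an admissible wave exists for every $\lambda\in(1/2,1)$.

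*Proof.* Choose $\zeta\in(2/3,1)$ with $G:=\lambda(1+\zeta)>1$. Put $J=[-B,1]$, and choose an even $L$ with $\alpha:=G^{-L}\le\lambda^{B+2}$. This gives (W3). Set
$$
i^0=i^1=i-1,\qquad g_i=\zeta\lambda G^{i-1},\qquad \theta_i=\mathbf 1_{\{0\}} .
$$
For every integer $i$, let $d_i=1$ if $i$ is odd and $d_i=2$ if $i$ is even. Define
$$
F_i(\tau)=\begin{cases}(1+\zeta)^{-n},&-\tau=d_i+d_{i-1}+\dots+d_{i-n+1}\text{ for some }n\ge0,\\0,&\text{otherwise.}\end{cases}
$$
Then $F_i(0)=1$, $F_0=F_L$, and $F_i(\tau)=F_{i-1}(\tau+d_i)/(1+\zeta)$ for $\tau\ne0$. Hence $f_i=G^iF_i$ solves (5), and
$$
q_i^1(\tau)-q_i^0(\tau)=\lambda G^{i-1}\bigl(\zeta+F_{i-1}(\tau)-F_{i-1}(\tau+d_i)\bigr).
$$
The support of $F_{i-1}$ is $\{0,-d_{i-1},-3,\dots\}$, which omits $-d_i$ because the shifts alternate. At $\tau=-d_i$ the bracket therefore equals $\zeta-1<0$. Elsewhere it is at least $\zeta-1/(1+\zeta)>0$. Thus $p_i=\mathbf 1_{\{-d_i\}}$, and (W1) holds.

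For (W2), take $s_i(-B)=s_i(1)=W^2$, $s_i(-d_i)=W$, and $s_i=1$ on the rest of $J$. At phase $\tau$ the buffer contains the phases $[\tau-B+1,\tau]$. If these omit $-d_i$, then the share of action 1 and $\theta_i(\tau)$ are both zero. Otherwise, there are three cases.

- If $\tau<0$, the buffer also contains phase $-B$, so the share is $O(1/W)$.
- If $\tau>0$, it also contains phase $1$, so the share is $O(1/W)$.
- If $\tau=0$, it contains neither, so the share is $1-O(1/W)$.

The buffer at $\tau=0$ does contain $-d_i$, since $d_i\le2\le B-1$. Taking $W$ large proves (W2). ∎

### 4.3 Profiles of infinite length

For a general profile, eviction may move the buffer share only slightly. The next wave converts any departure from geometric retention into a sustained oscillation.

**Proposition 4.3 (Four-stage wave).** If $w$ has infinite length and is not geometric, then an admissible wave exists for some $\lambda<1$.

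*Proof.* *Step 1 (construction).* Put $r_j=w_{j+1}/w_j$. There are ages $m\ge1$ and $m'\ge0$ with $r_m>r_{m'}$. Otherwise $r_1=r_2=\dots\le r_0=w_1$, and $w$ would be geometric.

Let $n=\max\{m,m'\}+1$, set $w_j=0$ for $j<0$, and define
$$
\theta_4(\tau)=\frac{w_{\tau+m}}{w_{\tau+m}+w_{\tau+m'}}\quad(-m\le\tau\le n),\qquad \theta_4(\tau)=0\quad\text{otherwise}.
$$
The choice of ages gives $\eta:=(\theta_4(1)-\theta_4(0))/2\in(0,1/2)$. Put $\alpha=2/(2+\eta)$ and $y=2\theta_4(1)/\eta\ge4$. Use the following stages.

| $i$ | $q_i^0(\tau)$ | $q_i^1(\tau)$ | $\theta_i$ |
|---|---|---|---|
| 1 | $\lambda f_0(\tau)$ | $y-\eta$ | $\mathbf 1_{[1,n]}$ |
| 2 | $\lambda f_1(\tau+n)$ | $\eta+\lambda f_1(\tau)$ | $\mathbf 1_{[0,n]}$ |
| 3 | $\lambda f_2(\tau+m)$ | $\eta+\lambda f_2(\tau)$ | $\mathbf 1_{[0,n]}$ |
| 4 | $\lambda f_2(\tau)$ | $1-\eta+\lambda f_3(\tau)$ | $\theta_4$ |

*Step 2 (greedy actions at $\lambda=1$).* On $[0,n]$ we have $f_2=\eta+f_1$, $f_3=\eta+f_2$ and $f_4=f_2+\theta_4$. Also $f_1=y-\eta$ on $[1,n]$. Hence $f_0(1)=\alpha(y+\theta_4(1))=y$. The equation $f_0(0)=\alpha(f_0(0)+\eta+\theta_4(0))$ gives $f_0(0)=y-2$. Therefore
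$$
f_2=y-\eta\ \text{ on }[1-n,-1],\qquad f_2(0)=y-2+\eta,\qquad f_2=y\ \text{ on }[1,n].
$$
Using $f_3(\tau)=f_2(\tau+m)$ for $\tau<0$, and $0<|m-m'|<n$, we obtain:

| $(i,\tau)$ | $(1,1)$ | $(2,0)$ | $(3,0)$ | $(4,-m)$ | $(4,-m')$ |
|---|---|---|---|---|---|
| $q_i^1-q_i^0$ | $-\eta$ | $2\eta-2$ | $2\eta-2$ | $\eta-1$ | $\ge1-\eta$ |

Action 1 is greedy at the first four points, and action 0 at the last.

*Step 3 (choice of $J$ and $\lambda$).* All signals vanish for $\tau>n$, because the $\theta_i$ vanish there and the shifts are nonnegative. They tend to zero as $\tau\to-\infty$ and are nondecreasing in $\lambda$. So there is $T>n$ such that $q_i^0(\tau)<g_i\le q_i^1(\tau)$ for all $\lambda\le1$ whenever $\tau\le-T$ or $\tau>n$. Put $J=[-T,n+1]$.

Each difference $q_i^1(\tau)-q_i^0(\tau)$ is continuous in $\lambda\in[0,1]$ and analytic for $|\lambda|<1$. It equals $g_i$ at $\lambda=0$, so it has at most countably many zeros. Choose $\lambda<1$ outside all these zero sets, and close enough to one that the five signs persist and $\alpha\le\lambda^{|J|}$. This gives (W1) and (W3).

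*Step 4 (visit counts).* Let $s_i(-T)=W$ and $s_i(n+1)=W^3$. Let $s_i=W^2$ at the phases listed for stage $i$ in Step 2, and $s_i=1$ elsewhere on $J$.

All $w_j$ with $j\ge0$ are positive. At each $\tau\in J$, the highest power of $W$ recorded so far therefore dominates, and the share of action 1 tends to $\theta_i(\tau)$ as $W\to\infty$. For $\tau>n$, monotonicity of $w$ gives phase $n+1$ at least as much retention as any earlier phase. The share is then $O(1/W)$, uniformly in $\tau$. This proves (W2). ∎

## 5 Realization and nonconvergence

### 5.1 Periodic start masses

We first allow the start masses to vary with the block. They need not sum to one, since (1) is unchanged by a common rescaling.

**Proposition 5.1 (Driven cycle [S]).** Let a wave be admissible for $w$, let $\lambda<\gamma<1$, and put $\sigma=\lambda/\gamma$. There are a two-action model with $N<\infty$ states, called the *core*, an integer $P\ge2$, and $P$-periodic sequences $(\nu_k,\pi_k,z_k)_{k\in\mathbb Z}$ with the following properties.

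(i) Costs are nonnegative, action 0 is free, and every transition terminates with probability at least $1-\sigma$.

(ii) The start masses satisfy $\nu_k\ge1/N$. With $\mu_k=\sum_n\nu_k(\mathcal P^{\pi_k})^n$, the values $V_k=-z_k$ satisfy (1) with $e_k=0$ and sums over all ages.

(iii) Each $\pi_k$ is strictly greedy. At some state it takes an action of cost at least $\min_ig_i$.

(iv) For every state $x$, the least period of $k\mapsto z_k(x)$ is $P$.

*Proof:* See Appendix A.

The cycle assumes an infinite past. The next lemma starts it from an empty buffer.

**Lemma 5.2 (Start-up chains [S]).** Fix $K_0\ge1$. Attach to each core state $x$ a private chain $y_0\to\dots\to y_{K_0-1}\to\text{termination}$, with zero costs and positive start masses. Under both actions at $x$, redirect termination probability $1-\sigma$ to $y_0$.

The initial values on the chains can be chosen so that the run with start masses $\nu_k$ and an empty buffer has the cycle's core values and policies for all $k\le K_0$. The chains affect no later update. If $w$ has length at most $K_0$, the agreement holds for all $k$.

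*Proof.* The chains change no visit count in the core. We have $z_k(y_0)=\gamma^kz_0(y_k)$ for $k<K_0$, and $z_k(y_0)=0$ afterwards. In block $k<K_0$, the chain adds the same number $(1-\sigma)\gamma^{k+1}z_0(y_k)$ to both scores at $x$, so the greedy action is unchanged.

Initialize the core on the cycle. Then choose $z_0(y_k)$ successively so that $z_{k+1}(x)$ takes its cycle value. If $w$ has length at most $K_0$, later buffers coincide with those of the cycle. ∎

### 5.2 A fixed start law

**Theorem 5.3 (Every non-geometric profile can cycle [S]).** Let $w$ be non-geometric. There is $\gamma_w<1$, equal to $1/2$ when $w$ has finite length, with the following property. For every $\gamma\in(\gamma_w,1)$, there is a finite two-action model with rewards in $[-1,1]$ and a fixed full-support start law $\nu$ such that the error-free run from $V_0=0$ satisfies
$$
\inf_{k\ge0}\ \|V^\star-V^{\pi_k}\|_{1,\nu}>0 .
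$$
The iterates approach a nonconstant periodic orbit.

*Proof.* A non-geometric profile of finite length has length at least three. Propositions 4.2, 4.3 and 5.1 therefore supply a driven cycle for the stated discounts.

*Step 1 (gates).* We replace the periodic start masses by greedy decisions. Fix $Z>\max_{k,x}z_k(x)$. For each core state $x$, add a deterministic zero-cost corridor $c_P\to\dots\to c_1\to x$. On the cycle, its values are $z_k(c_j)=\gamma^jz_{k-j}(x)$.

For each residue $k_0$ modulo $P$, add a *gate* state, which no transition enters. Its first action is free and moves to $c_j$ with probability proportional to $\gamma^{-j}(Z-z_{k_0-j}(x))$. In block $k$, the score of this action is a fixed positive multiple of
$$
\sum_{j=1}^P\bigl(Z-z_{k_0-j}(x)\bigr)z_{k-j}(x)
=\text{const}+\frac12\sum_{j=1}^P\bigl(z_{k-j}(x)-z_{k_0-j}(x)\bigr)^2 .
$$
By Proposition 5.1(iv), this is minimal exactly when $k\equiv k_0$. The gate's second action terminates, at a cost strictly between the minimal score and all the other scores. The greedy policy thus passes the gate's start mass to $x$ exactly when $k\equiv k_0$.

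Spread start mass $1/(2N)$ evenly over $x$ and its corridor, and give the gate mass $\nu_{k_0}(x)-1/(2N)>0$. These masses do not depend on $k$. Nevertheless, the mass reaching $x$ from outside the core in block $k$ is exactly $\nu_k(x)$.

*Step 2 (empty buffer).* Add the chains of Lemma 5.2, initialize the corridors on the cycle, and normalize the start masses. The run follows the cycle through block $K_0$.

Let $E_k$ be the supremum distance from the cycle on the core and corridors. Gate values enter no score. As long as the policies agree with the cycle, so do the visit counts, and the two buffers differ only at ages greater than $k$. Hence, for $k\ge K_0$,
$$
E_{k+1}\le\gamma E_k+C\sum_{j>k}w_j,\qquad E_{K_0}=0,
$$
with $C$ independent of $K_0$. For large $K_0$, this keeps $E_k$ below a quarter of the cycle's smallest score gap. By induction the policies agree forever, and $E_k\to0$. The gate values then approach periodic limits as well.

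The optimal cost is zero on the core. Proposition 5.1(iii) and full support of $\nu$ give the uniform positive loss.

*Step 3 (normalization).* Replace $R$ by $R+\gamma\mathcal PV_0-V_0$, as in potential-based shaping [13]. The new run from zero is $V_k-V_0$, with the same policies and losses. Finally, rescale the rewards. ∎

**Corollary 5.4 (Sampling and exploration [S]).** Take FIFO replay with $B\ge3$, a discount $\gamma>1/2$, and the model of Theorem 5.3. There are $c,C,\xi_0>0$ with the following property. Suppose each block samples $n$ independent episodes with exploration probability at most $\xi_0$, and fits the stored transitions by tabular least squares. Then, with probability at least $1-CKe^{-cn}$, the greedy policies $\pi_0,\dots,\pi_K$ are those of Theorem 5.3.

*Proof:* See Appendix A.

## 6 Finite-horizon amplification

### 6.1 The lower bound

With a clock, error-free runs converge by (2). However, unrolling a cycle built at discount $\gamma_0$ and running it at a larger discount multiplies errors by $\gamma/\gamma_0$ per level.

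**Theorem 6.1 (Exponential amplification [H]).** Let $w$ have finite length $B\ge3$, and fix $\gamma_0\in(1/2,1)$. There are $c,C>0$, depending only on $w$ and $\gamma_0$, with the following property. Let
$$
\gamma\in[\gamma_0,1),\qquad \kappa=\gamma/\gamma_0,\qquad H\ge C,\qquad 0<\varepsilon\le c\kappa^{-H}.
$$
There is a horizon-$H$ model with two actions, at most $C$ states per level, rewards in $[-1,1]$, and $\Gamma\le C$, whose episodes all begin at its only level-$H$ state. It has a run from $V_0=0$ with $\|e_k\|_\infty\le\varepsilon$ and $\|V_k\|_\infty\le1$ such that
$$
\mathcal L_K\ \ge\ \frac{c\,\kappa^H}{H}\,\varepsilon\qquad\text{for every }K .
$$

*Proof.* Take the core at discount $\gamma_0$, with start-up chains of length $B$. By Lemma 5.2, its run $z_k$ from an empty buffer is bounded and is exactly periodic on the core. Choose $Z\ge\sup_k\|z_k\|_\infty$, and put
$$
H'=H-P-2\ge2,\qquad \chi_h=\varepsilon\kappa^{h-1}/Z .
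$$

*Step 1 (unrolling).* Copy the core and the chains onto levels $1,\dots,H'$, multiplying the costs on level $h$ by $\chi_h$. Transitions descend one level, and level 1 terminates. Give each chain state start mass one.

For now, feed the core state $(x,h)$ in block $k$ with mass $\nu_k(x)$ if $h<H'$, and with mass $\mu_k(x)$ if $h=H'$. We claim that
$$
z_k(x,h)=\chi_hz_k(x)
$$
is a run with errors at most $\varepsilon$.

Since $\gamma\chi_{h-1}=\gamma_0\chi_h$, the scores on a level $h\ge2$ are $\chi_h$ times the original scores. The policy there is therefore $\pi_k$. The identity $\mu_k=\nu_k+\mu_k\mathcal P^{\pi_k}$ then shows, from the top level down, that every copy of the core has visit counts $\mu_k$. So the update is exact on levels $h\ge2$. On level 1 the greedy action is free and the exact update is zero. The claimed value there requires an error of size $\chi_1|z_{k+1}(x)|\le\varepsilon$.

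*Step 2 (gates).* For each core state $(x,h)$ and residue $k_0$, take the least $j\in\{1,\dots,P\}$ with $z_{k_0-j}(x)=\min_kz_k(x)$ on the cycle. Add a private zero-cost corridor of $j$ states leading to $(x,h)$. Use a fitting error of size $\varepsilon$ at its first state, so that this state's value in block $k$ is
$$
\gamma^j\chi_hz_{k-j}(x)-\varepsilon\,\mathbf 1\{k\equiv k_0\}.
$$
Initialize the corridor at the corresponding periodic values.

Add a gate on level $h+j+1\le H-1$. It either enters the corridor for free or terminates at cost $\gamma\bigl(\gamma^j\chi_h\min_kz_k(x)-\varepsilon/2\bigr)$. It enters exactly when $k\equiv k_0$.

Spread mass $1/(2N)$ over $(x,h)$ and its corridors. Give each gate the feed required at its residue, minus $1/(2N)$. These fixed masses reproduce the feeds of Step 1.

*Step 3 (one start state).* Each level has boundedly many states, and their start masses lie between positive constants. Let $S_h$ be the total mass on levels at most $h$, so that $S_{H-1}\le CH$.

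Add zero-cost states $o_H,\dots,o_2$, one per level. From $o_h$, move to each previously constructed state on level $h-1$ with probability equal to its mass divided by $S_{h-1}$. Move to $o_{h-1}$ with the remaining probability. Starting at $o_H$ then delivers every start mass, divided by $S_{H-1}$.

Visits to the states $o_h$ do not depend on the policy. Once an episode leaves them, its remaining length has an exponential tail, uniformly over policies and $H$. Every other state therefore has visit probability between $c/S_{H-1}$ and $C/S_{H-1}$ under every policy. Thus $\Gamma$ is bounded.

*Step 4 (loss).* By Proposition 5.1(iii), $\pi_K$ pays at least $\chi_{H'}\min_ig_i$ at some core state on level $H'$, where the optimal cost is zero. It reaches that state after $P+2$ steps with probability at least $c/H$. The policy loss is the expected discounted sum of the nonnegative one-step losses, so
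$$
\mathcal L_K\ge\gamma^{P+2}\,\frac cH\,\chi_{H'}\min_ig_i .
$$
Since $\gamma>1/2$ and $\kappa<2$, this is the stated bound after decreasing $c$.

Shaping as in Theorem 5.3 makes $V_0=0$ without changing errors, policies or losses. All rewards and iterates are at most $C\kappa^H\varepsilon$ in absolute value, which is at most one for small $c$. ∎

**Corollary 6.2 (Exact growth rate [H]).** Fix $\gamma\in(1/2,1)$ and FIFO replay with $B\ge3$. Let $\mathrm{Amp}_H$ be the supremum of $\varepsilon^{-1}\limsup_K\mathcal L_K$ over horizon-$H$ models, $\varepsilon>0$, and runs with errors at most $\varepsilon$. Then
$$
\lim_{H\to\infty}\mathrm{Amp}_H^{1/H}=2\gamma .
$$

*Proof.* Combine Theorem 3.2(b) with Theorem 6.1, and let $\gamma_0\downarrow1/2$. ∎

### 6.2 Consequences for the six-residual bound

Let $\rho_k$ be the buffer's state law. The replay residual of [1] is here
$$
\varepsilon_{\mathrm{buf},k}=\|\mathcal T^{\beta_k}V_k-\mathcal TV_k\|_{2,\rho_k}.
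$$
In Theorem 6.1, the kernel, target, action and exploration residuals vanish under population accounting. Clipping is inactive, and the fit residual is at most $\varepsilon$. For $K\ge H-1$, the bound of [1, Theorem 3.18] then reads
$$
\mathcal L_K\le2\sum_{m=1}^{H-1}m\gamma^md_\infty(m)\,\max_{K-H<k<K}(\varepsilon+\varepsilon_{\mathrm{buf},k}),
$$
where $d_\infty(m)$ bounds the density of every depth-$m$ state law with respect to $\rho_k$.

Episodes have at most $H$ transitions, so we may take $d_\infty(m)=\Gamma H$. Every window of $H-1$ blocks therefore contains a block with
$$
\varepsilon_{\mathrm{buf},k}\ge\bigl(c\,\kappa^H/H^4-1\bigr)\varepsilon .
$$
The bound of [1] remains valid. But for FIFO, its replay residual cannot be replaced by a polynomial multiple of the other five, however long the run. Under random eviction, Theorem 3.2(c) bounds the long-run loss on the same models by $O(H^3\varepsilon)$.

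### 6.3 Scope

The constructions have large constants, which we have not optimized. Each block has the same expected number of transitions, by the cyclic symmetry in Appendix A. In the population recursion it therefore does not matter whether capacity counts episodes or transitions.

The fitting errors in Theorem 6.1 are worst-case errors, as in a residual bound. We do not claim that sampling noise alone produces that rate. Theorem 5.3 needs no errors. For non-geometric profiles of infinite length, we have not determined the smallest possible $\gamma_w$.

### 6.4 Related work

**Error propagation.** The recursion, including its state-dependent replay weights, comes from [1]. Without replay, approximate value iteration amplifies errors quadratically in the effective horizon, and Scherrer and Lesner [7] show that this is tight. Inequality (4) adapts the monotonicity argument for modified policy iteration [4, 5] and its conservative variant [6]. Our contribution is the converse: every non-geometric profile admits a counterexample.

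**Asynchronous policy iteration.** The closest classical result is that of Williams and Baird [2]. They make tabular policy iteration cycle by prescribing the order of single-state evaluation and improvement steps. The discount $1/2$ already plays a role in that line of work, and Bertsekas and Yu [3] give a convergent modification. In (1), all values are updated together and no update order is prescribed. The failure comes from evicting records, which can worsen the evaluated policy.

**Monte Carlo control.** Oliviers and Vinnicombe [8] and Chen [9] give tabular counterexamples for Monte Carlo control. Their examples rely on unequal effective step sizes across coordinates. Recursion (1) replaces every coordinate completely in every block.

**Replay.** Existing convergence analyses treat action-value regression [10, 12] or a fixed policy [11]. In those settings the population target does not average over past greedy actions, so the mechanism studied here does not arise.

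## 7 Conclusion

For state-value regression, the eviction rule determines whether replay is stable. A FIFO buffer of three blocks already attains the largest exponential rate of error growth that any retention profile allows. Without a clock, it can prevent convergence at every discount above $1/2$. Geometric retention is the only age-based rule that converges in all models. A polynomial guarantee for FIFO $V$-learning therefore needs an assumption beyond coverage and accurate fitting, such as a fixed state design.

## Appendix A: Deferred proofs

### Proof of Proposition 5.1

We choose a small $\delta\in(0,1)$ depending only on the wave, then the masses, and finally a large $P$. Phases modulo $P$ are represented in $I=(-P/2,P/2]$, which contains $J$.

*Step 1 (the core).* Put $\ell=|J|$. The states are the pairs $(i,t)$ with $1-\ell\le i\le L$ and $t\in\mathbb Z/P\mathbb Z$.

For $i\ge1$, action 0 is free and moves to $(i^0,t-1-d_i)$. Action 1 costs $g_i$ and moves to $(i^1,t-1)$. Each move occurs with probability $\sigma$, and otherwise the episode terminates. An input $\dagger$ means certain termination.

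The states with $i\le0$ form a zero-cost delay line. The state $(i,t)$ moves to $(i-1,t-1)$, where index $-\ell$ is read as $L$. This move has probability $\alpha^{1/\ell}/\gamma$, which is at most $\sigma$ by (W3). This proves (i).

Take $s_i$ from (W2). For $i\ge1$, set
$$
\pi_k(i,t)=p_i(k-t),\qquad \nu_k(i,t)=1/N+M_is_i(k-t).
$$
Delay states have start mass $1/N$. Choose $M_L,\dots,M_1$ in that order so that
$$
\delta M_i\min_Js_i\ \ge\ 1+C_i\|w\|,\qquad
C_i:=1+\frac{1+\sum_{j>i}M_j\|s_j\|_1}{1-\sigma}.
\tag{6}
$$
These constants do not depend on $P$. By symmetry under $(k,t)\mapsto(k+1,t+1)$, the visit count of $(i,t)$ is a function $\bar\mu_i(\tau)$ of the phase $\tau=k-t$. It is bounded uniformly in $P$, because the total start mass is bounded and the expected episode length is at most $1/(1-\sigma)$.

*Step 2 (visit counts).* We claim that, for large $P$,
$$
0\le\bar\mu_i(\tau)-M_is_i(\tau)\le C_i\qquad(\tau\in I,\ \tau\le\max J).
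\tag{7}
$$
The masses $1/N$, together with the additional masses on stages $j>i$, generate at most $C_i-1$ visits in total.

Every other episode starts on a stage $j\le i$, at a phase in $J$. Its initial visits to stage $i$ account for the term $M_is_i$. To make a later visit to stage $i$, it must cross the whole delay line. Within a block, each transition raises the unreduced phase by between $1$ and $1+\max_jd_j$. After the delay line, that phase therefore exceeds $\max J$.

To contribute to (7), the episode must then wrap past $P/2$. This takes at least $(P/2-\max J)/(1+\max_jd_j)$ transitions, each survived with probability at most $\sigma$. The contribution tends to zero as $P\to\infty$, which proves (7).

*Step 3 (buffer shares).* Let $\hat\theta_i(\tau)$ be the share of action 1 given by (1), with sums over all ages. We show that $|\hat\theta_i-\theta_i|\le2\delta$ on $I$.

First let $\tau\in J$. The intended records have total weight
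$$
M_i\sum_jw_js_i(\tau-j)\ge M_i\min_Js_i,
$$
where $s_i$ is read on $\mathbb Z$. By (7), all other records have weight at most
$$
C_i\|w\|+\|\bar\mu_i\|_\infty\sum_{j\ge\tau+P/2}w_j\le C_i\|w\|+1
$$
for large $P$. By (6), they change the share by at most $\delta$. Condition (W2) gives the claim.

Now let $\tau\notin J$. Action 1 was recorded only during translates $J-nP$ lying wholly before $\tau$. On $J$, (6) and (7) give $M_is_i\le\bar\mu_i\le(1+\delta)M_is_i$. Apply (W2) at $\tau+nP$, where $\theta_i=0$. Action 1 has share at most $(1+\delta)\delta$ within each translate of positive weight, and hence at most $2\delta$ overall.

*Step 4 (values).* Let $\hat f$ solve (5) on $\mathbb Z/P\mathbb Z$ with $\hat\theta$ in place of $\theta$. On the delay line, put $\hat f_i=\alpha^{(\ell+i)/\ell}\hat f_L$. Define
$$
z_{k+1}(i,t)=\hat f_i(k-t).
$$
For $i\ge1$, the block-$k$ scores at $(i,t)$ are $\lambda\hat f_{i^0}(\tau+d_i)$ and $g_i+\lambda\hat f_{i^1}(\tau)$. These values therefore satisfy (1), which proves (ii).

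The signals $f_i$ tend to zero at both ends of $\mathbb Z$. By Step 3, their restrictions to $I$ solve the periodic equations up to error $O(\delta)+o(1)$ as $P\to\infty$, with a constant depending only on the wave. The contraction estimate of Section 4.1 shows that the periodic signals and scores are uniformly within $O(\delta)+o(1)$ of those of the wave.

The wave's score gaps are nonzero by (W1) and tend to $g_i$ as $|\tau|\to\infty$. They are thus bounded away from zero. For small $\delta$ and large $P$, each $\pi_k$ is strictly greedy. Since $\theta_i\not\equiv0$, (W2) forces $p_i\not\equiv0$. This proves (iii).

Finally, $\max f_i>0$ because $f_i\ge\theta_ig_i$. Make the approximation error smaller than $\frac13\max f_i$ for each $i\ge1$. The set $\{\hat f_i>\frac12\max f_i\}$ is then nonempty and lies in the fixed finite set $\{f_i>\frac16\max f_i\}$. For large $P$, no nontrivial rotation preserves it. So $\hat f_i$ has least period $P$. The delay signals are positive multiples of $\hat f_L$, and (iv) follows. ∎

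### Proof of Corollary 5.4

Use the run of Theorem 5.3 as a reference. It is bounded, and its visit counts and score gaps are bounded away from zero. Episode lengths have an exponential tail, uniformly over policies.

Fix a small $\delta>0$, and suppose the sampled run has the reference greedy policy in block $k$. For small $\xi_0$, exploration changes the expected count per episode of each transition $(x,a,x')$ by at most $\delta$. By Bernstein's inequality for subexponential variables, all empirical counts per episode are within a further $\delta$ of their means, except with conditional probability $Ce^{-cn}$.

Suppose this holds in every block up to $k$. The empirical update is $\gamma$-Lipschitz in the frozen value. At the reference value, it differs from the reference update by $O(\delta)$. The distance between the runs therefore satisfies $E_{k+1}\le\gamma E_k+O(\delta)$, with $E_0=0$.

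For small $\delta$, this distance stays below half the smallest score gap, so the next greedy policies also agree. Induction and a union bound over $K$ blocks finish the proof. ∎
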